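# Distance-Based Controllability Backbones: Smaller Constructions, Lower Bounds, and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance-based backbone of a leader-follower network is a set of edges whose presence in any subnetwork preserves the distance bound $\delta$ on strong structural controllability. Ahmad, Abbas and Shabbir constructed backbones with at most $\binom m2+\binom{\delta-m+1}2$ edges for $m$ leaders and posed the problem of finding a minimum one. We improve their result for connected undirected networks. For two leaders, we find a minimum backbone in linear time, and it always has exactly $\delta-2$ edges. For three leaders, we find a backbone with at most $\delta^2/6+2\delta$ edges in polynomial time, and the constant $1/6$ is optimal. For any number of leaders, $\min\{\binom{\delta-m+1}2,\ 7\delta^2/20+\delta\}$ edges suffice. For every fixed $m\ge3$, quadratically many edges can be necessary, and approximating a minimum backbone within some logarithmic factor is NP-hard.

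## I. Introduction

The links of a multiagent network may fail or be switched off, and such changes can shrink the part of the state space that the leaders can steer. Protecting every link is expensive. A designer therefore wants a small set of links whose survival is enough to retain a controllability guarantee.

Ahmad, Abbas and Shabbir [1] called such a set a *controllability backbone* and studied it for two lower bounds on strong structural controllability (SSC). For the zero forcing bound $\zeta$ and $m$ leaders, they found a minimum backbone, which has $\zeta-m$ edges. For the distance bound $\delta$ of [2], which is typically stronger when the leaders are not a zero forcing set [3], they obtained a backbone $E_B$ with
$$\delta-m\ \le\ |E_B|\ \le\ \binom m2+\binom{\delta-m+1}2$$
[1, Theorem 4.2, Propositions 4.3 and 4.4]. This leaves open both the worst-case size of a minimum backbone and the complexity of finding one. We know of no later improvement of these bounds in terms of $\delta$ and $m$.

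Our contributions, all for connected undirected graphs, are the following.

1. For two leaders, we compute a minimum backbone in linear time. It consists of two disjoint paths with $\delta-2$ edges in total (Section III-B).
2. For three leaders, we compute a backbone with at most $\delta^2/6+2\delta$ edges in polynomial time (Section III-C).
3. For any $m$, we compute a backbone with at most $\min\{\binom{\delta-m+1}2,\ 7\delta^2/20+\delta\}$ edges. As in [1], a longest sequence certifying $\delta$ is part of the input (Section IV).
4. For all $m\ge3$ and $k\ge25$, we give a network with $\delta-m=k$ in which every backbone has at least $k^2/6-2k$ edges. We also prove logarithmic inapproximability for every fixed $m\ge3$ (Section V).

Earlier work has considered adding edges while preserving $\delta$ [5] and has applied backbones to graph learning [6]. The construction of [1] is a pairwise distance preserver [7], [8]. Bounds for preservers concern prescribed pairs and depend on the number of vertices. Our savings come from choosing the pairs, and our bounds do not depend on the number of vertices. We take from [1] the principle of keeping one shortest path for each term of a certifying sequence. The ball-growing description in Section IV restates the threshold viewpoint of [2], [4]. Covering reductions were used for a different controllability problem in [9].

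Section II sets up the problem. Sections III and IV give the constructions, and Section V gives the lower bounds. Section VI compares the results, and Section VII concludes.

## II. Preliminaries and Problem Formulation

### A. Notations and System

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices and distinct leaders $\ell_1,\dots,\ell_m$. The other vertices are *followers*. Write $d_j(v)=d(\ell_j,v)$ and $D(v)=(d_1(v),\dots,d_m(v))$. Vector inequalities, including strict ones, hold in every coordinate.

A *$j$-path* is a shortest path of $G$ starting at $\ell_j$. If $v'$ lies $q$ edges before $v$ on a $j$-path, then
$$d_j(v')=d_j(v)-q,\qquad D(v')\ge D(v)-q\mathbf 1. \tag{1}$$

The dynamics are $\dot x=-L_wx+Hu$, where $L_w$ is a Laplacian of $G$ with positive edge weights and $H$ selects the leaders. The dimension of SSC, $\gamma(G)$, is the least rank of the controllability matrix over all such weights.

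### B. Distance-based Lower Bound

**Definition** (*PMI sequence*). A *step* is a pair $(j,w)$ of a leader index and a vertex, with finite *radius* $d_j(w)$. A list of steps $(j_1,w_1),\dots,(j_t,w_t)$ is *pseudo-monotonically increasing* (PMI) if
$$d_{j_s}(w_s)<d_{j_s}(w_{s'})\quad\text{whenever } s<s'.$$
The largest length of a PMI sequence is $\delta=\delta(G)$.

It is proved in [2] that $\delta(G)\le\gamma(G)$. Positive weights matter for this inequality, since signed weights can cancel. Our results concern $\delta$ itself.

Deleting steps preserves the PMI property. We may also delete all steps at leader vertices and put $(1,\ell_1),\dots,(m,\ell_m)$ first. Hence some longest sequence starts with the leaders, and
$$k:=\delta-m$$
is the largest length of a PMI sequence of followers. For fixed $m$, a longest sequence can be found in polynomial time [4, Theorem 3.4].

### C. Distance-based Backbone Problem

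**Definition** (*Distance-based backbone* [1]). A set $E_B\subseteq E$ is a *backbone* if $\delta(\hat G)\ge\delta(G)$ for every $\hat G=(V,\hat E)$ with $E_B\subseteq\hat E\subseteq E$.

> **Problem 1** ([1, Problem 3]). Find a backbone with the fewest edges for the given graph and leaders.

**Lemma 2.1** ([1]). *Every backbone has at least $k$ edges. If $E_B$ contains a $j$-path to $w$ for every step $(j,w)$ of some PMI sequence of length $\delta$, then $E_B$ is a backbone.*

*Proof.* A backbone must connect at least $k$ followers to leaders, which takes $k$ edges. For the second claim, passing to $\hat G$ preserves the radii of the steps and decreases no distance. The sequence therefore remains PMI. ∎

## III. Backbones for Two and Three Leaders

We build a longest PMI sequence from its last step to its first, so that each stored path serves many steps.

### A. Building a Sequence Backwards

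A *state* is an integer vector $r\ge-\mathbf 1$. Leader $j$ is *live* if $r_j\ge0$. The state $r^-$ is obtained by lowering every live coordinate by one.

Let $h(r)$ be the largest length of a PMI sequence *within* $r$, meaning that each step of leader $j$ has radius at most $r_j$. The radii used by one leader are distinct, so
$$h(r)\le|r|:=\sum_j(r_j+1).$$
Call $r$ *full* if equality holds. By deleting steps, every state below a full state is full.

A vertex $v$ with $D(v)\ge r$ is a *boundary vertex*, and its *type* is $\tau(v)=\{j:d_j(v)=r_j\}$.

**Definition** (*Front*). A *front* at $r$ is a list $(j_1,v_1),\dots,(j_q,v_q)$ of steps at boundary vertices such that $j_a\in\tau(v_a)$, and $j_b\notin\tau(v_a)$ for all $b>a$. It is *complete* if every live leader occurs in it.

**Lemma 3.1.** *Given a front at $r$, fix a $j_a$-path to each $v_a$. Dropping the steps of radius $0$ and replacing the other vertices by their predecessors gives a front at $r^-$. Moreover, the vertices of these paths, each paired with the leader of its path, can be ordered into a PMI sequence within $r$ of length $\sum_a(r_{j_a}+1)$.*

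*Proof.* By (1), the predecessor $v_a'$ satisfies $D(v'_a)\ge r^-$, with equality in coordinate $j_a$. For $b>a$ it satisfies $d_{j_b}(v'_a)\ge r_{j_b}>r^-_{j_b}$. This proves the first claim.

The reversed front is PMI. Any PMI sequence within $r^-$ can be placed before it, because $D(v_a)>r^-$ for all $a$. Induction proves the second claim. ∎

Call $(r,S)$ *valid* if $S$ is a PMI sequence, $D(w)>r$ for all its vertices $w$, and $h(r)+|S|\ge\delta$. Any PMI sequence within $r$ can be placed before $S$, so a valid pair has $h(r)+|S|=\delta$.

**Lemma 3.2.** *For $m\ge2$, a longest PMI sequence yields a valid pair $(r,S)$ and a front $(j,v),(i,u)$ at $r$ with the following properties. Some $j$-path passes through $v$, and $S$ consists of its vertices after $v$, each paired with $j$. The last vertex $w$ of this path satisfies $d_i(w)-d_j(w)>r_i-r_j$.*

*Proof.* Let the sequence start with the leaders and have vertices $w_1,\dots,w_\delta$. The vector $D(\ell_1)-D(\ell_2)$ is not a multiple of $\mathbf 1$. So there is a last index $t<\delta$ for which $D(w_t)-D(w_\delta)$ is not a multiple of $\mathbf 1$.

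The vectors $D(w_{t+1}),\dots,D(w_\delta)$ differ by multiples of $\mathbf 1$, and they increase by the PMI property. With $y=D(w_{t+1})$, we get
$$D(w_\delta)=y+c\mathbf 1,\qquad c\ge\delta-t-1.$$

Let $r$ be the coordinatewise minimum of $D(w_t)$ and $y$. The first $t$ steps lie within $r$. The vector $y-r\ge0$ is nonzero by the PMI property of step $t$. It is not a positive multiple of $\mathbf 1$, since then $r=D(w_t)$, contrary to the choice of $t$.

Let $j$ and $i$ be coordinates where $y-r$ is smallest and largest, respectively, and put $\mu=y_j-r_j$. Then $y_i-r_i>\mu\ge0$. Thus $u=w_t$ is a boundary vertex with $i\in\tau(u)$.

Take a $j$-path to $w=w_\delta$. Let $v$ be its vertex at distance $r_j$, and let $S$ consist of the $c+\mu$ later vertices. By (1), $D(v)\ge y-\mu\mathbf 1\ge r$, with $d_i(v)>r_i$, and all vertices of $S$ have $D>r$. Also $d_i(w)-d_j(w)=y_i-y_j>r_i-r_j$.

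If $\mu\ge1$, then $h(r)+|S|\ge t+c+1\ge\delta$. If $\mu=0$, then $D(v)\ge y$, so $(j,v)$ can be appended to the first $t$ steps. Then $h(r)\ge t+1$, and the same inequality holds. ∎

### B. Two Leaders

With one leader, a shortest path to a farthest vertex is a minimum backbone. With two leaders, two paths suffice.

**Algorithm 1** (two leaders)

1. Compute $f=d_1-d_2$.
2. Among all $u,v$ with $f(u)<f(v)$, maximize $d_1(u)+d_2(v)$.
3. Return a $1$-path to $u$ and a $2$-path to $v$.

**Theorem 3.3.** *For $m=2$, Algorithm 1 returns a minimum backbone in $O(n+|E|)$ time. It consists of two vertex-disjoint paths and has exactly $\delta-2$ edges.*

*Proof.* Consider any pair with $\theta:=f(u)<f(v)$. By (1), $f\le\theta$ on the $1$-path to $u$, and $f\ge\theta+1$ on the $2$-path to $v$. So the paths are disjoint. Sort their vertices by
$$\kappa(x)=\min\{d_1(x),\ d_2(x)+\theta+\tfrac12\}.$$
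The first term is the minimum on the first path, and the second term is the minimum on the second path. The keys are distinct, so the sorted list is PMI. Its length is $d_1(u)+d_2(v)+2$.

Some pair attains length $\delta$. Indeed, the vertices $u,w$ of Lemma 3.2 satisfy
$$d_i(u)-d_j(u)\le r_i-r_j<d_i(w)-d_j(w)$$
and
$$d_i(u)+d_j(w)+2=|r|+|S|\ge\delta.$$
Lemma 2.1 now shows that the output is a minimum backbone.

Two breadth-first searches compute $f$, whose values lie in $[-n,n]$. For each value, record the largest $d_1$ and the largest $d_2$. One scan then finds the best pair. ∎

### C. Three Leaders

Lowering all live coordinates can reduce $h$ by one for each live leader. The next lemma saves one unit when the state is not full.

**Lemma 3.4.** *If $r$ has $\lambda$ live leaders and is not full, then $h(r^-)\ge h(r)-(\lambda-1)$.*

*Proof.* Take a sequence attaining $h(r)$. Consider its longest prefix in which each leader's radii are consecutive and start at $0$.

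If this prefix is the whole sequence, some live leader $j$ does not reach radius $r_j$. Deleting the step of radius $r_i$, if present, for each $i\ne j$ proves the claim.

Otherwise the remaining suffix starts with a step of some leader $j$ and radius $z\ge1$, and the radii of $j$ in the prefix are at most $z-2$. For each $i\ne j$, delete its last step in the prefix. If it has no step there, delete its step of radius $0$, if any. At most $\lambda-1$ steps are deleted. All remaining suffix steps have positive radius. Move each of them one edge back along a shortest path from its leader.

By (1), the new suffix is PMI, and each distance of a suffix vertex has dropped by at most one. The deleted prefix steps leave this much room for the leaders $i\ne j$. For leader $j$, all new suffix vertices have $d_j\ge z-1$, which exceeds its prefix radii. The result is a PMI sequence within $r^-$. ∎

Rename the leaders so that the front in Lemma 3.2 uses leaders $1$ and $2$. The algorithm keeps a *current* path for each of them. If $j\in\{1,2\}$ is live, its *pointer* $v_j$ is the vertex at distance $r_j$ on its current path.

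**Algorithm 2** (three leaders)

1. Take $(r,S)$ from Lemma 3.2. Store its $j$-path and an $i$-path to $u$ as the current paths.
2. While $r$ is not full, prepend the reversed front of pointers to $S$ and set $r\leftarrow r^-$.
3. While no complete front exists at $r$:
   - (a) If a pointer $v_j$ has type $\{j\}$, prepend $(j,v_j)$ to $S$ and lower $r_j$ by one.
   - (b) Otherwise, take a boundary vertex $x$ of singleton type $\{q\}$. Store a $q$-path to $x$, make it current, and perform (a) with $j=q$.
4. Store paths to the vertices of a complete front. Return all stored edges.

**Theorem 3.5.** *For $m=3$, Algorithm 2 runs in polynomial time and returns a backbone with at most $\delta^2/6+2\delta$ edges.*

*Proof.* We maintain that $(r,S)$ is valid and that the pointers form a front in some order.

In line 2, the front contains every live leader except possibly $3$. Lemmas 3.1 and 3.4 therefore preserve both properties. The loop ends because $-\mathbf 1$ is full.

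From then on every state is full. In 3(a), $h(r)$ drops by one and $|S|$ grows by one. The vertex just used has $D>r$ in the new state, so its predecessor, if any, is a boundary vertex. The type of the other pointer does not contain $j$ in the new state, so listing that pointer first gives a front.

*The situation in 3(b).* Some leader is live, since otherwise the empty front is complete. The last step $(q,x)$ of a sequence of length $|r|$ within $r$ has $\tau(x)=\{q\}$, so a suitable $x$ exists. Fix any such $x$.

Leader $3$ is live, since otherwise the pointers form a complete front. A pointer exists, since otherwise $(q,x)$ alone is a complete front. Let $v_p$ be the first pointer in the front, and write $\{p,p'\}=\{1,2\}$. The type of $v_p$ omits $p'$ and is not a singleton, so it equals $\{p,3\}$.

Suppose $q\in\{p,3\}$. List $(q,x)$, then $v_p$ with the other leader of $\{p,3\}$, and then $(p',v_{p'})$ if $p'$ is live. This is a complete front, a contradiction. Hence $q=p'$.

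Suppose $\tau(v_q)=\{q,i\}$ for some $i\ne q$. Then $(q,x)$, $(i,v_q)$, and $v_p$ with the remaining leader form a complete front, again a contradiction. Thus, before the new path is stored,
$$\tau(v_p)=\{p,3\},\qquad \tau(v_q)=\{1,2,3\}. \tag{2}$$

Line 3 never changes $r_3$ and never raises $r_q$. So after the first execution of 3(b), $v_p$ keeps type $\{p,3\}$, is never used in 3(a), and can always be listed first. All executions of 3(b) therefore have the same $p$, $q$, $r_p$ and $r_3$.

*Correctness.* In line 4, Lemma 3.1 gives $|r|$ steps on the stored paths. Placing them before $S$ gives a PMI sequence of length $\delta$, and Lemma 2.1 applies.

*Number of edges.* By Lemma 3.1, the paths in line 1 have total length $r_1+r_2+|S|\le\delta-2$. The paths in line 4 have total length at most $|r|\le\delta$.

Suppose 3(b) is executed $N\ge1$ times. Let $i\in\{p,3\}$ have the smaller radius, and put $\rho=r_i$. The new paths have distinct lengths $z=r_q$. By (2), each such $z$ is the distance from $\ell_q$ to a vertex at distance $\rho$ from $\ell_i$. Hence $|z-d_q(\ell_i)|\le\rho$, which gives $N\le2\rho+1$.

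Fullness gives $z+2\rho+3\le|r|\le\delta$, so $z\le\delta-N-2$. These paths therefore have total length at most
$$N(\delta-N-2)-\binom N2\ \le\ N\Big(\delta-\frac{3N}2\Big)\ \le\ \frac{\delta^2}6 .$$

*Running time.* There are $O(n)$ iterations, and a complete front can be found by trying all lists of at most three steps. Fullness can be tested greedily. A state other than $-\mathbf 1$ with no singleton type is not full. If a type $\{q\}$ occurs, the state is full exactly when lowering $r_q$ gives a full state. ∎

## IV. Backbones for Any Number of Leaders

### A. Chains of Balls

Let $B_j(z)=\{v:d_j(v)\le z\}$. A *chain* is a list of such balls, each containing a vertex outside all earlier ones. A PMI sequence gives a chain through its radii. Conversely, choosing a new vertex in each ball of a chain gives a PMI sequence. So a longest chain has length $\delta$.

Fix a longest chain, and let $U_t$ be the union of its first $t$ balls. By maximality, $U_\delta=V$, and
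$$\text{every chain of balls contained in } U_t \text{ has length at most } t. \tag{3}$$
For $0\le t<\delta$, put
$$x_j(t)=\min\{d_j(v):v\notin U_t\}.$$
By (3), $x_j(t)\le t$.

*Move $t$* is the passage from $U_t$ to $U_{t+1}$. It is a *$j$-move* if $B_j(x_j(t))\subseteq U_{t+1}$. In that case $U_{t+1}=U_t\cup B_j(x_j(t))$, since otherwise this ball could be inserted into the chain. Every move is a $j$-move for at least one $j$.

For each $t$, choose such a $j$ and any $w\notin U_t$ with $d_j(w)=x_j(t)$. We call $w$ a *witness*. Any such choices form a PMI sequence of length $\delta$.

For a fixed leader $j$, call $d_j(v)$ the *level* of $v$. A vertex set *marks* the integer $z$ if it contains a vertex of level $z$ or $z+1$.

**Lemma 4.1.** *Let $x=x_j(t)$, and let $Y$ be the number of levels $z\ge x$ marked by $U_t$.*

1. *If move $t$ is an $i$-move but not a $j$-move, then $x_i(t)\le t-x$, and the move marks at most two new levels.*
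2. *$Y\le2(t-x)$.*

*Proof.* Adding $B_i(z)$ to a set containing $B_i(z-1)$ marks at most two new levels. For $z=0$ this is immediate. For $z\ge1$, the levels of the connected set $B_i(z-1)$ form an interval, which grows by at most one at each end.

For part 1, take $v\notin U_{t+1}$ of level $x$, and $u\notin U_t$ with $d_i(u)=x_i(t)$. Then $(j,v),(i,u)$ is a front at $r=(x_1(t),\dots,x_m(t))$. Lemma 3.1 gives a PMI sequence within $r^-$ of length $x+x_i(t)$. Its balls lie in $U_t$, so (3) applies.

For part 2, let $q$ decrease from $\max_ix_i(t)$ to $1$. For each $q$, list the balls $B_i(x_i(t)-q)$ of all leaders, with leader $j$ first. Their union is $U_t$. Discard the balls that add no vertex, leaving a chain.

All $x$ nonempty balls of leader $j$ remain. To see this, take a $j$-path to a vertex of level $x$ outside $U_t$. By (1), the vertex $q$ edges before its end has $d_i\ge x_i(t)-q$ for all $i$. So it lies in no ball listed before $B_j(x-q)$.

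The balls of leader $j$ mark no level $z\ge x$, and each other ball marks at most two new levels. By (3), $x+Y/2\le t$. ∎

### B. Constructing the Backbone

The next algorithm favors a leader for as long as its radius exceeds half the elapsed time.

**Algorithm 3** (any $m$, given a longest PMI sequence)

1. Start with no favored leader. For $t=0,\dots,\delta-1$:
   - If the favored leader $j$ has $x_j(t)\le t/2$, release it.
   - If a leader $j$ is still favored, assign move $t$ to $j$ when it is a $j$-move. Otherwise assign it to any $i$ for which it is an $i$-move.
   - If no leader is favored, assign move $t$ to any $j$ for which it is a $j$-move. Favor $j$ if $x_j(t)>t/2$.
2. For $t=\delta-1,\dots,0$, let $j$ be the assigned leader. If no stored $j$-path contains a witness for move $t$, store a $j$-path to one.
3. Return all stored edges.

**Theorem 4.2.** *For any $m$, given a longest PMI sequence, one can compute in polynomial time a backbone with at most*
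$$\min\Big\{\binom{k+1}2,\ \frac7{20}\delta^2+\delta\Big\}$$
*edges.*

*Proof.* Algorithm 3 returns a backbone by Lemma 2.1. We first show that it meets the second bound.

The *cost* of a move is the length of the path stored for it, or $0$ if none is stored. Let $C(t)$ be the total cost of moves $0,\dots,t-1$. While $j$ is favored, use $x$ and $Y$ as in Lemma 4.1, and put
$$a=2x-t\ge1,\qquad P=\frac{t^2+a^2}4.$$

Consider a move $t\le\delta-2$ in such a period, and let $\Delta$ denote change during the move. If it is not a $j$-move, then $x$ is unchanged and $\Delta P=t-x+\frac12$. This covers its cost by Lemma 4.1. If it is a $j$-move, then $x$ grows by $1+J$ for some $J\ge0$, and
$$\Delta P=x+J(a+J+1)+\tfrac12. \tag{4}$$
This also covers its cost, which is at most $x$.

The integer $a$ falls by at most one per move, so $a=0$ when $j$ is released. A move outside the favored periods costs at most $t/2$. By induction, $C(t)\le t^2/4$ whenever no leader is favored after the release test.

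If this is the case at time $\delta-1$, then $C(\delta-1)\le(\delta-1)^2/4$. Otherwise one leader $j$ is favored from some time $T$ to the end. In this last period, put
$$b=\max\{0,\ 4x+Y-3t\},\qquad \Psi=P-\frac{b^2}6.$$
Lemma 4.1 gives $b\le a$, so $\Psi(T)\ge T^2/4\ge C(T)$. We check that $\Delta\Psi$ covers the cost of each move $t$ with $T\le t\le\delta-2$.

*Case 1: not a $j$-move.* Here $Y$ grows by at most two, so $b$ does not grow and $\Delta\Psi\ge\Delta P$.

*Case 2: a $j$-move, with $x$ marked by $U_t$.* The move adds only vertices of level $x$. So the levels $x+1,\dots,x+J$ already lay inside $U_t$, and $Y$ falls by $J+1$. Thus $0\le\Delta b\le3J$. The old and new values of $b$ are at most $a$ and $a+1+2J$, respectively. Hence
$$\frac{\Delta(b^2)}6\le\frac{3J(2a+1+2J)}6=J\Big(a+J+\frac12\Big).$$
By (4), $\Delta\Psi\ge x$.

*Case 3: a $j$-move, with $x$ not marked by $U_t$.* Now $U_t$ has no vertex of level $x$ or $x+1$. Since $U_{t+1}\ne V$, level $x+1$ is nonempty, so $J=0$.

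A later $j$-move exists, because the final move is one. The next $j$-move has radius $x+1$ and is assigned to $j$. Its stored path contains a vertex of level $x$, which is a witness for move $t$. So move $t$ costs nothing.

Here $Y$ is unchanged and $b$ grows by at most one. Since $b\le a\le x$, we get $\Delta\Psi\ge x+\frac12-\frac{2b+1}6\ge0$.

Consequently $C(t)\le\Psi(t)$ at $t=\delta-1$. If $a\le t/2$, then $\Psi\le5t^2/16$. Otherwise $b\ge4x-3t=2a-t>0$, and
$$\Psi\le\frac{t^2+a^2}4-\frac{(2a-t)^2}6=\frac7{20}t^2-\frac5{12}\Big(a-\frac{4t}5\Big)^2.$$
In all cases $C(\delta-1)\le\frac7{20}(\delta-1)^2$. The final move costs at most $\delta-1$, which proves the second bound.

For the first bound, start the chain with the $m$ balls of radius $0$. For each $t\ge m$, choose $j$ with the smallest $x_j(t)$ among the leaders for which move $t$ is a $j$-move. Store a $j$-path to a witness $w$.

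This path contains no other leader $\ell_i$. Otherwise $x_i(t)\le d_i(w)<x_j(t)$ and $B_i(x_i(t))\subseteq B_j(x_j(t))$, contradicting the choice of $j$. So the $m$ initial balls, followed by $B_j(1),\dots,B_j(x_j(t))$, form a chain in $U_{t+1}$. By (3), $x_j(t)\le t+1-m$. Summing over $t$ gives $\binom{k+1}2$.

Return the smaller of the two backbones. ∎

## V. Lower Bound and Hardness

Deleting edges can create new distance vectors and so increase $\delta$. A lower bound for all backbones must exclude this way of compensating for a lost step. In the following network, the relevant deletions change every distance from a leader by at most one.

### A. The Network

Fix integers $p\ge1$ and $A\ge3$, and put
$$\rho=p+2,\qquad L=A+2p,\qquad Z=\{A,\dots,L-1\}.$$
Let $\mathcal S$ be a family of subsets of $Z$ covering $Z$, and let $*$ denote the set $\{1,\dots,L\}\setminus Z$. The graph $G$ has three leaders and consists of:

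- a path $s_0s_1\cdots s_L$ with $s_0=\ell_3$;
- a triangle on $\ell_1,\ell_2,o$;
- for each $A\le q\le L$, a new path of $p$ edges from $o$ to $s_q$;
- a path $a_0a_1\cdots a_\rho\,s_{A-2}$ with $a_0=\ell_1$;
- for each $\sigma\in\mathcal S\cup\{*\}$, a path $Q_\sigma=\ell_3\,v_{\sigma,1}\cdots v_{\sigma,L}$ and the edges $v_{\sigma,q}s_q$;
- for each $1\le q\le L$, a vertex $w_q$ adjacent to every $v_{\sigma,q}$ with $q\in\sigma$.

Let $\hat G$ be obtained by deleting any edges of the paths $Q_\sigma$ with $\sigma\in\mathcal S$. Put $\varepsilon_{\sigma,q}=0$ if the first $q$ edges of $Q_\sigma$ remain, and $\varepsilon_{\sigma,q}=1$ otherwise. With $y_q=p+1+\max\{0,A-q\}$, the distances in $\hat G$ are as follows.

| Vertex | $d_1$ | $d_2$ | $d_3$ |
|---|---|---|---|
| $\ell_2$ | $1$ | $0$ | $A+p+1$ |
| $a_i$ | $i$ | $i+1$ | $A+p+1-i$ |
| $i$ edges from $o$ on the new path to $s_q$ | $i+1$ | $i+1$ | $\min\{A+p+i,\ q+p-i\}$ |
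| $s_q$ | $y_q$ | $y_q$ | $q$ |
| $v_{\sigma,q}$ | $y_q+1$ | $y_q+1$ | $q+\varepsilon_{\sigma,q}$ |
| $w_q$ | $y_q+2$ | $y_q+2$ | $q+1+\min_{\sigma\ni q}\varepsilon_{\sigma,q}$ |

Indeed, each column vanishes at its leader and changes by at most one along an edge, and every other vertex has a neighbor with a smaller entry.

Call a vertex *tied* if $d_1=d_2$. Only $\ell_2,a_0,\dots,a_\rho$ are untied. Put $\Phi=\rho+L+2$. The table gives two facts.

- **(F1)** A tied vertex has $d_2+d_3\le\Phi$, with equality only if $(d_2,d_3)=(\rho+1,L+1)$. This holds because $d_3\le L+1$ always, and $d_2>\rho+1$ implies $d_2+d_3\le A+p+4<\Phi$.
- **(F2)** A tied vertex with $d_2\ge\rho+1$ and $d_3>A$ is one of the $w_q$.

**Lemma 5.1.** *We have $\delta(G)=A+4p+8$. For each $q\in Z$, every backbone contains the first $q$ edges of some $Q_\sigma$ with $q\in\sigma\in\mathcal S$.*

*Proof.* Let $b_0,\dots,b_\rho$ be the $2$-path from $\ell_2$ through $o$ and $s_A$ to $v_{*,A}$. In $G$, the sequence
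$$(2,b_0),(1,a_0),\dots,(2,b_\rho),(1,a_\rho),\ (3,s_0),(3,s_1),\ (3,w_1),\dots,(3,w_L) \tag{5}$$
is PMI. Its length is $\Phi+\rho+2=A+4p+8$.

Now take any PMI sequence in any $\hat G$ as above, with vertices $u_1,\dots,u_T$. Let $\mu_s$ be the coordinatewise minimum of $D(u_s),\dots,D(u_T)$. These vectors are nondecreasing and distinct, so the coordinate sum of $\mu_s$ is at least $s-1$.

If $u_T$ is untied, then $T\le A+p+\rho+3<\Phi+\rho+2$. Otherwise let $u_{t+1},\dots,u_T$ be the longest suffix of tied vertices, and write $\mu_{t+1}=(y,y,z)$. The sum of the last two coordinates of $\mu_s$ increases strictly along this suffix. By (F1),
$$T-t\le\Phi-y-z+1. \tag{6}$$
Also $t\le2y+z$. So if $t=0$ or $y\le\rho$, then $T\le\Phi+\rho+1$.

In the remaining case, $y\ge\rho+1$ and $u_t$ is untied. Then
$$t\le1+d_1(u_t)+d_2(u_t)+\min\{d_3(u_t),z\}\le2\rho+2+z.$$
With (6), this gives $T\le\Phi+\rho+2$. In particular, (5) is a longest sequence in $G$.

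Equality requires $y=\rho+1$, $u_t=a_\rho$, $z\le d_3(a_\rho)=A-1$, and equality in (6). By (F1), $\mu_T=(\rho+1,\rho+1,L+1)$. So along the suffix the first two coordinates of $\mu_s$ are constant, and the third rises by exactly one each time. The suffix vertices thus have $d_3=z,z+1,\dots,L+1$. By (F2),
$$\delta(\hat G)\ge\delta(G)\ \Longrightarrow\ \text{each of } A+1,\dots,L+1 \text{ is the value of } d_3 \text{ at some } w_q \text{ in }\hat G. \tag{7}$$

Suppose a backbone $E_B$ violates the second claim, and let $q\in Z$ be the smallest violating element. Form $\hat G$ by deleting all edges of the paths $Q_\sigma$, $\sigma\in\mathcal S$, that are not in $E_B$. Then $d_3(w_{q'})\le q$ for $q'<q$, and $d_3(w_{q'})\ge q+2$ for $q'\ge q$. The value $q+1$ is missed, contradicting (7). ∎

For $m>3$, add $m-3$ leaders, each adjacent to $\ell_1$ and $o$. No old distance changes, and each new leader has the same distance as $\ell_2$ to every follower. So $\delta-m$ is unchanged in $G$ and in every $\hat G$. The second claim of Lemma 5.1 therefore holds for all $m\ge3$, with $k=A+4p+5$.

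### B. Number of Edges and Complexity

**Theorem 5.2.** *For all $m\ge3$ and $k\ge25$, there is a connected network with $m$ leaders and $\delta-m=k$ in which every backbone has at least $k^2/6-2k$ edges.*

*Proof.* Take $p=\lfloor k/6\rfloor$ and $A=k-4p-5\ge3$, and let $\mathcal S$ consist of the singletons of $Z$. The paths $Q_\sigma$ are edge-disjoint. By Lemma 5.1, the number of edges in any backbone is at least
$$\sum_{q\in Z}q=2pk-6p^2-11p\ \ge\ \frac{k^2-11k-25}6\ \ge\ \frac{k^2}6-2k. \qquad ∎$$

**Theorem 5.3.** *For every fixed $m\ge3$, there is $c>0$ such that it is NP-hard to approximate a minimum backbone within a factor $c\ln n$.*

*Proof.* For every $\eta>0$, it is NP-hard to approximate Set Cover within $(1-\eta)\ln N$, where $N$ is the instance size [10].

Given an instance, duplicate one element if necessary so that the ground set has even size $2p$. Put $A=2p+5$, identify the ground set with $Z$, and build the network above. Its size is polynomial in $N$. Let $\omega$ be the size of a minimum cover.

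From a minimum cover, keep the paths $Q_\sigma$ of its sets, the path $Q_*$, and one edge from these paths to each $w_q$. Also keep $s_0s_1$ and the paths $a_0\cdots a_\rho$ and $b_0\cdots b_\rho$. By (5) and Lemma 2.1, this is a backbone. Its size is at most
$$(\omega+2)L+2\rho+1\le(2\omega+5)A\le7\omega A.$$

Conversely, given any backbone $E_B$, take the sets $\sigma\in\mathcal S$ for which $E_B$ contains the first $A$ edges of $Q_\sigma$. By Lemma 5.1 they cover $Z$, and there are at most $|E_B|/A$ of them.

An $\alpha$-approximation for Problem 1 thus gives a $7\alpha$-approximation for Set Cover. Since $\ln n=O(\ln N)$, the theorem follows. ∎

## VI. Comparison and Illustration

The table compares the worst-case numbers of edges for fixed $m$. Terms of order $\delta$ are omitted from the quadratic entries.

| Leaders | Upper bound in [1] | New upper bound | Lower bound | Finding a minimum |
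|---|---|---|---|---|
| $m=2$ | $\delta^2/2$ | $\delta-2$ | $\delta-2$ [1] | linear time |
| $m=3$ | $\delta^2/2$ | $\delta^2/6$ | $\delta^2/6$ | NP-hard |
| $m\ge4$ | $\delta^2/2$ | $7\delta^2/20$ | $\delta^2/6$ | NP-hard |

*Example.* The choice of sequence can change the size of the output from quadratic to linear. Take the graph of Section V with singleton sets, and keep only $\ell_2$ and $\ell_3$ as leaders. Every vertex has $d_2+d_3\le\Phi$, so $\delta\le\Phi+1$. Deleting the steps of leader $1$ from (5) leaves a sequence of exactly this length.

On this longest sequence, the algorithm of [1] keeps the unique $3$-path to each $w_q$, and so returns at least $2pA+p(2p-1)$ edges. Algorithm 1 returns $\Phi-1=A+3p+3$ edges. For $p=50$ and $A=100$, these numbers are $14{,}950$ and $253$.

## VII. Conclusion

With two leaders, the distance bound can always be preserved by $\delta-2$ edges, the smallest number possible. With three leaders, the worst-case minimum is $\delta^2/6+O(\delta)$, and finding a minimum backbone is NP-hard. For fixed $m\ge4$, the worst-case order is also quadratic, but we have only placed the leading constant between $1/6$ and $7/20$. The lower bounds concern preservation of $\delta$. They leave open whether fewer edges can guarantee the weaker condition $\gamma(\hat G)\ge\delta(G)$.
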